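# A Short Proof of Quadratic Weak-to-Strong Generalization in Random Feature Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

Oliveira and Paquette (2026) showed that, for ReLU random features on the sphere and a spherical harmonic target, an early-stopped student has error of the order of the squared teacher error. Their theorem concerns deterministic equivalents of the two errors. We give a shorter proof of it, for every admissible degree and every polynomial width. The variance is controlled by a two-line inequality that holds for every kernel, and the ReLU spectrum is read off from one integral on the circle. The same tools recover their results on other activations and stopping times. A separate leave-one-out argument proves the quadratic law for the random network itself, in expectation and in probability, without a Gaussian universality assumption.

## 1 Introduction

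How much must one know about a kernel to see that a student can square the error of its teacher? *Weak-to-strong generalization* (Burns et al., 2024) occurs when a large model, fitted to the predictions of a small one, ends up closer to the truth. For random feature networks, Medvedev et al. (2025) proved that the gain is at most quadratic. Oliveira and Paquette (2026), cited below as [OP], derived deterministic equivalents for the two errors. Their main result, Theorem 2 of [OP], says that these equivalents attain the quadratic limit for ReLU.

That paper contains two proofs. Appendix C of [OP] uses Stirling estimates and a case analysis over ranges of harmonic degrees. Appendix F of [OP] is much shorter, and it is the simplest earlier proof that we know. It obtains the spectrum from the convergence of Gegenbauer polynomials to Hermite polynomials. It then bounds the variance, a ratio of two traces, by isolating one degree in the denominator and splitting the numerator at the target degree.

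We remove both of these steps. The fixed-point equation that defines the deterministic equivalents already bounds the variance, with no information about individual eigenvalues. The two eigenvalues needed for the teacher error are given by an exact planar calculation.

**Our contributions.**

- **A variance bound for every kernel.** At time $t$, the variance is at most $(t\operatorname{tr}\Psi/m)^2$ times the teacher error, where $\Psi$ is the kernel operator and $m$ is the teacher width (Proposition 1).
- **Quadratic improvement.** This gives the main theorem of [OP] at full strength, with leading constant one when the teacher error vanishes (Theorem 1). The entire proof is Proposition 1 and Appendix A.
- **Other activations and stopping times.** Theorems 3 and 4 of [OP] follow with a few more lines each (Corollaries 1 and 2).
- **The random network.** The actual losses have the same orders, unconditionally (Theorem 2). This additional result is not used in the proof of Theorem 1.

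**Related work.** The model is due to Medvedev et al. (2025), whose ReLU bound for targets of degree $k$ requires width at least of order $d^{2k}$. The deterministic equivalents are those of [OP]. We also keep, and reprove, two short steps of their Appendix F: the estimate of the fixed point and the evaluation of the bias. Both papers use $1-e^{-x}\le x$ on the high degrees; we apply it to the whole spectrum. Wu et al. (2026) study deterministic equivalents for a two-stage ridge procedure.

Our other tools also have precedents. Zhou et al. (2024) apply Cauchy–Schwarz to the same fixed-point equation in their study of overfitting. The ReLU coefficients are known (Bach, 2017), and the harmonic that we use to compute them is classical. Theorem 2 uses the near-orthogonality of high-degree feature components (Ghorbani et al., 2021), which acts as an implicit ridge penalty (Mei et al., 2022). We combine it with the partial regression identity of Frisch and Waugh (1933) and the usual exchangeability step of leave-one-out analysis (see Zhang, 2003). All of these steps are proved below.

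**Notation.** Limits are taken as $d\to\infty$. We write $a\lesssim b$ if $a\le Cb$ for large $d$, with $C$ independent of $d$, and $a\asymp b$ if also $b\lesssim a$. The symbol $\widetilde\Theta$ allows powers of $\log d$.

## 2 Problem setup

Inputs $x$ and feature directions $u$ are uniform on $\mathbb S^{d-1}$. The inner product $\langle\cdot,\cdot\rangle$ and norm $\|\cdot\|$ are those of $L^2$ for this probability measure. The features, the kernel operator and its trace are

$$
\varphi_u(x)=(u\cdot x)_+,\qquad \Psi h=\mathbb E_u\big[\langle h,\varphi_u\rangle\varphi_u\big],\qquad \tau=\operatorname{tr}\Psi=\|\varphi_u\|^2=\frac1{2d}.
$$

We write $\psi_j$ for the eigenvalues of $\Psi$. The target $f^\star$ has norm one.

**Teacher.** Given independent directions $u_1,\dots,u_m$, the teacher $f_{\rm teacher}$ is the orthogonal projection of $f^\star$ onto the span of the $\varphi_{u_i}$. Its error is $\mathcal L_{\rm TE}=\|f^\star-f_{\rm teacher}\|^2$.

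**Student.** An infinitely wide student follows gradient flow from zero towards the teacher. At time $t$ it equals $(I-e^{-\Psi t})f_{\rm teacher}$, so its error is

$$
\mathcal L_{\rm ST}(t)=\|f^\star-(I-e^{-\Psi t})f_{\rm teacher}\|^2 .
$$

## 3 Deterministic equivalents

We recall the definitions in Section 3 of [OP], where the coefficient vector of $f^\star$ is denoted by $\Psi^{1/2}\beta$.

**Teacher.** For $0<m<\operatorname{rank}\Psi$, let $\nu>0$ be the unique solution of

$$
\sum_j\frac{\psi_j}{\psi_j+\nu}=m, \tag{3.1}
$$

and put $\overline{\mathcal L}_{\rm TE}=\nu\langle f^\star,(\Psi+\nu)^{-1}f^\star\rangle$.

**Student.** Put $\overline{\mathcal L}_{\rm ST}(t)=\overline B(t)+\overline V(t)$, with squared bias and variance

$$
\overline B(t)=\big\|(\nu+\Psi e^{-\Psi t})(\Psi+\nu)^{-1}f^\star\big\|^2,\qquad
\overline V(t)=\nu\langle f^\star,\Psi(\Psi+\nu)^{-2}f^\star\rangle\,H(t),
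$$

where

$$
H(t)=\frac{\sum_j\psi_j(\psi_j+\nu)^{-2}(1-e^{-\psi_jt})^2}{\sum_j\psi_j(\psi_j+\nu)^{-2}}. \tag{3.2}
$$

### 3.1 The variance bound

**Proposition 1 (General variance bound).** For every positive semidefinite $\Psi$ with finite trace $\tau$, every $0<m<\operatorname{rank}\Psi$ and every $t\ge0$,

$$
H(t)\le\min\Big\{1,\Big(\frac{\tau t}{m}\Big)^2\Big\}.
$$

*Proof.* The ratio $H(t)$ is an average of numbers in $[0,1]$. Since $1-e^{-\psi t}\le(\psi+\nu)t$, its numerator is at most $\tau t^2$. Its denominator is at least $m^2/\tau$, because (3.1) and Cauchy–Schwarz give

$$
m^2=\Big(\sum_j\sqrt{\psi_j}\cdot\frac{\sqrt{\psi_j}}{\psi_j+\nu}\Big)^2\le\tau\sum_j\frac{\psi_j}{(\psi_j+\nu)^2}.\qquad\square
$$

The factor in front of $H(t)$ in $\overline V(t)$ is at most $\overline{\mathcal L}_{\rm TE}$. Thus, whatever the kernel and target, the student inherits little variance before time $m/\tau$.

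## 4 Optimal quadratic improvement

**Spherical harmonics.** We use the following classical facts (Dai and Xu, 2013, Chapter 1, in particular Corollary 2.7 and Theorem 2.9 there). The space $L^2(\mathbb S^{d-1})$ is the orthogonal sum of the spaces $\mathcal H_k$ of homogeneous harmonic polynomials of degree $k$. Any orthonormal basis $(Y_s)$ of $\mathcal H_k$ satisfies $\sum_sY_s(u)^2=N_k:=\dim\mathcal H_k$. The Funk–Hecke formula says that for each bounded measurable $h$ on $[-1,1]$ there are numbers $\sigma_k$ with

$$
\mathbb E_x[h(u\cdot x)Y(x)]=\sigma_kY(u)\qquad(Y\in\mathcal H_k,\ u\in\mathbb S^{d-1}). \tag{4.1}
$$

Take $h(s)=s_+$. Applying (4.1) twice shows that $\Psi$ acts on $\mathcal H_k$ as the scalar $\sigma_k^2$. Let $\mathcal K=\{0,1,2,4,6,\dots\}$.

**Theorem 1 (Quadratic improvement; Theorem 2 of [OP]).** Fix $\alpha>0$ and $k_0\in\mathcal K$ with $k_0\ge1$. Let $f^\star\in\mathcal H_{k_0}$ have norm one, and set

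$$
m=d^\alpha,\qquad T=\frac{\log m+\log\overline{\mathcal L}_{\rm TE}^{-1}}{\sigma_{k_0}^2}.
$$

Then

$$
\overline{\mathcal L}_{\rm TE}\asymp d^{-(\alpha-k_0)_+},\qquad \overline{\mathcal L}_{\rm ST}(T)\asymp\overline{\mathcal L}_{\rm TE}^{\,2}.
$$

If $\alpha>k_0$, then moreover $\overline{\mathcal L}_{\rm ST}(T)/\overline{\mathcal L}_{\rm TE}^{\,2}\to1$.

Appendix A gives the proof. It uses only $m\asymp d^\alpha$, so $m$ may be rounded to an integer.

### 4.1 Other activations

Let $\sigma$ be measurable with $|\sigma(s)|\le Ce^{C|s|}$. Put $c_k=\mathbb E[\sigma(z)\mathrm{He}_k(z)]/\sqrt{k!}$, where $z$ is standard Gaussian and $\mathrm{He}_k$ is the monic Hermite polynomial for this law.

**Corollary 1 (General activations; Theorem 3 of [OP]).** Suppose that $k_0\ge1$, that $c_{k_0}\neq0$, and that $c_\ell\ne0$ for some $\ell>\alpha$. Then the conclusions of Theorem 1 hold for the features $\sigma(\sqrt d\,u\cdot x)$.

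See Appendix B.1 for the proof.

### 4.2 The random network

Assumption 1 of [OP] postulates that each random loss, divided by its deterministic equivalent, tends to one in probability. Under that assumption Theorem 1 transfers at once to the network. The orders of the losses can also be obtained without it.

**Theorem 2 (Quadratic improvement: random losses).** Consider the ReLU setting of Theorem 1 with $m=\lceil d^\alpha\rceil$, and put $\eta=d^{-(\alpha-k_0)_+}$. Let $t$ be a deterministic time with $\log m\le\sigma_{k_0}^2t\le\sqrt d$. For large $d$ this includes $t=T$. Then

$$
\mathbb E\,\mathcal L_{\rm TE}\asymp\eta,\qquad\mathbb E\,\mathcal L_{\rm ST}(t)\asymp\eta^2 .
$$

Moreover, for every $\delta>0$ there is a constant $C$ such that, for large $d$ and with probability at least $1-\delta$,

$$
C^{-1}\eta\le\mathcal L_{\rm TE}\le C\eta,\qquad\mathcal L_{\rm TE}^2\le\mathcal L_{\rm ST}(t)\le C\mathcal L_{\rm TE}^2 .
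$$

The proof, in Appendix C, adds one neuron to the teacher. An accurate teacher must have small weights, and by symmetry the new neuron carries a fraction $1/(m+1)$ of their expected squared norm. Its weight bounds the correlation of the old residual with a fresh feature. That correlation controls how quickly the student copies the residual.

## 5 Stopping times and the phase diagram

For ReLU and $\gamma\in\mathcal K$ with $\gamma\ge1$, the stopping times considered in [OP] are

$$
T_\gamma=\frac{(\alpha+(\alpha-k_0)_+)\log d}{\sigma_\gamma^2}.
$$

Proposition 1 is sharp up to logarithms at each of these times, so it also determines the phases.

**Corollary 2 (Stopping-time phases; Theorem 4 of [OP]).** In the setting of Theorem 1, if $\alpha\le k_0$ or $\gamma<k_0$, then $\overline{\mathcal L}_{\rm ST}(T_\gamma)\asymp1$. Otherwise

$$
\overline{\mathcal L}_{\rm ST}(T_\gamma)=\widetilde\Theta\big(\overline{\mathcal L}_{\rm TE}^{\,\rho}\big),\qquad\rho=\min\Big\{2,\ 1+\frac{2(\alpha-\gamma)_+}{\alpha-k_0}\Big\}.
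$$

In the second case the improvement is quadratic up to $\gamma=(\alpha+k_0)/2$ and disappears at $\gamma=\alpha$. See Appendix B.2 for the proof.

## 6 Conclusions and further discussion

The quadratic law comes from comparing two times. The student learns the target on the scale $1/\sigma_{k_0}^2$, and it needs time at least of order $m/\tau$ to inherit a fixed fraction of the teacher's variance. For $\alpha>k_0$, the ratio of these times has the order of the teacher error. The variance at time $T$ is therefore at most cubic in that error, up to logarithms, and the quadratic bias dominates.

Theorem 2 determines only the orders of the random losses. We do not prove that their ratios to the deterministic equivalents tend to one, and we do not treat students of finite width.

## Supplementary material

Appendix A proves Theorem 1, Appendix B proves the corollaries, and Appendix C proves Theorem 2. In all three we abbreviate

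$$
\lambda=\sigma_{k_0}^2,\qquad L=\overline{\mathcal L}_{\rm TE},\qquad\varepsilon=\frac{\tau}{m\lambda}.
$$

## A Proof for ReLU activation

### A.1 Orders of $N_k$ and $\sigma_k$

**Lemma 1.** For each fixed $k\in\mathcal K$, we have $N_k\gtrsim d^k$ and $\sigma_k^2\asymp\tau d^{-k}$.

*Proof.* Products of $k$ distinct coordinates are harmonic and linearly independent, so $N_k\ge\binom dk$.

Write $x_1+ix_2=Re^{i\theta}$. The angle $\theta$ is uniform and independent of $R$, and $R^2$ has the law $\mathrm{Beta}(1,d/2-1)$. Apply (4.1) at $u=(1,0,\dots,0)$ to the harmonic $Y=\operatorname{Re}(x_1+ix_2)^k=R^k\cos k\theta$. Since $Y(u)=1$,

$$
\sigma_k=\mathbb E[R^{k+1}]\cdot\frac1{2\pi}\int_{-\pi/2}^{\pi/2}\cos\theta\cos k\theta\,d\theta. \tag{A.1}
$$

The second factor is $1/4$ for $k=1$ and $\cos(k\pi/2)/(\pi(1-k^2))$ otherwise, so it is nonzero exactly when $k\in\mathcal K$. The first factor is

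$$
\frac{\Gamma(\frac{k+3}2)\Gamma(\frac d2)}{\Gamma(\frac{d+k+1}2)}\asymp d^{-(k+1)/2}.
$$

Squaring and using $\tau=1/(2d)$ proves the claim. $\square$

### A.2 Teacher error scaling

Fix $\ell\in\mathcal K$ with $\ell>\alpha$. Keeping only degree $\ell$ in (3.1) gives the first inequality below, and replacing every denominator by $\nu$ gives the second:

$$
\frac{N_\ell\sigma_\ell^2}{\sigma_\ell^2+\nu}\le m\le\frac\tau\nu,\qquad\text{that is,}\qquad(N_\ell-m)\sigma_\ell^2\le m\nu\le\tau .
$$

By Lemma 1, $m=o(N_\ell)$ and $N_\ell\sigma_\ell^2\gtrsim\tau$. Hence $\nu\asymp\tau/m$, so $\nu/\lambda\asymp\varepsilon\asymp d^{k_0-\alpha}$. Since $\Psi f^\star=\lambda f^\star$,

$$
L=\frac{\nu}{\lambda+\nu}\asymp\min\{1,\varepsilon\}\asymp d^{-(\alpha-k_0)_+}. \tag{A.2}
$$

### A.3 Student error scaling

*Proof of Theorem 1.* The teacher estimate is (A.2). For the eigenfunction $f^\star$, the definition of the student error reads

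$$
\overline{\mathcal L}_{\rm ST}(t)=\big(L+(1-L)e^{-\lambda t}\big)^2+L(1-L)H(t). \tag{A.3}
$$

Since $e^{-\lambda T}=L/m$,

$$
1\le\frac{\overline{\mathcal L}_{\rm ST}(T)}{L^2}\le\Big(1+\frac1m\Big)^2+\frac{H(T)}L .
$$

If $\alpha\le k_0$, the right side is bounded, because $H\le1$ and $L\asymp1$. If $\alpha>k_0$, then $\tau T/m=\varepsilon\log(m/L)\asymp L\log d$. Proposition 1 gives $H(T)/L\lesssim L\log^2d\to0$, so the right side tends to one. $\square$

## B More general settings

### B.1 General activations

*Proof of Corollary 1.* Sections A.2 and A.3 depend on the activation only through the estimate $\sigma_k^2\asymp\tau d^{-k}$ at $k=k_0$ and $k=\ell$. We verify it with the same test harmonic.

The vector $y=\sqrt d\,(x_1,x_2)$ has density

$$
\frac{d-2}{2\pi d}\Big(1-\frac{|y|^2}d\Big)_+^{(d-4)/2}.
$$

This is at most $e^{-|y|^2/4}$ for $d\ge8$, and it converges pointwise to the density of a standard Gaussian pair $(z,z')$. Dominated convergence gives $\tau\to\mathbb E\,\sigma(z)^2\in(0,\infty)$ and

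$$
d^{k/2}\sigma_k=\mathbb E\big[\sigma(y_1)\operatorname{Re}(y_1+iy_2)^k\big]\longrightarrow\mathbb E\big[\sigma(z)\operatorname{Re}(z+iz')^k\big]=\sqrt{k!}\,c_k .
$$

The last equality uses $\mathbb E(s+iz')^k=\mathrm{He}_k(s)$, which follows by expanding $\mathbb E\,e^{\xi(s+iz')}=e^{\xi s-\xi^2/2}$ in powers of $\xi$. The limit is nonzero at both required degrees. $\square$

### B.2 General stopping times

*Proof of Corollary 2.* By (A.3), $L^2\le\overline{\mathcal L}_{\rm ST}(t)\le2$ at all times. This settles the case $\alpha\le k_0$. If $\gamma<k_0$, then $\lambda T_\gamma\to0$ and the bias tends to one, which settles that case too.

Now let $\alpha>k_0$ and $\gamma\ge k_0$. For large $d$ we have $e^{-\lambda T_\gamma}\le d^{-\alpha}\lesssim L$, so $\overline B(T_\gamma)\asymp L^2$. Proposition 1 gives

$$
H(T_\gamma)\lesssim d^{-2(\alpha-\gamma)_+}\log^2d .
$$

For a lower bound, the denominator of (3.2) is at most $\tau/\nu^2$. In the numerator keep only degree $\gamma$, where $1-e^{-\sigma_\gamma^2T_\gamma}\to1$. Then

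$$
H(T_\gamma)\gtrsim\frac{N_\gamma\sigma_\gamma^2}{\tau}\Big(\frac\nu{\sigma_\gamma^2+\nu}\Big)^2\gtrsim d^{-2(\alpha-\gamma)_+}.
$$

Thus $\overline V(T_\gamma)=\widetilde\Theta(L\,d^{-2(\alpha-\gamma)_+})$. Adding the bias and using $L\asymp d^{-(\alpha-k_0)}$ gives the exponent $\rho$. $\square$

## C Proof for the random network

This appendix uses Section A.1 but not the deterministic equivalents. Write $\varphi_i=\varphi_{u_i}$, and draw one more independent direction $u_0$. Let $r=f^\star-f_{\rm teacher}$. Since the teacher is an orthogonal projection,

$$
\|r\|^2=\langle r,f^\star\rangle=\mathcal L_{\rm TE}\le1 .
$$

Lemma 1 gives $\eta\asymp\min\{1,\varepsilon\}$. Also $1/m\le\varepsilon$, because $\lambda\le\tau$.

### C.1 Size of the weights

**Lemma 2.** There are a constant $c>0$ and an event $\mathcal E$, invariant under permutations of $u_0,\dots,u_m$, such that $\mathbb P(\mathcal E^c)\lesssim m^{-2}$. On $\mathcal E$, the features $\varphi_0,\dots,\varphi_m$ are linearly independent and

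$$
\Big\|f^\star-\sum_{i=0}^mw_i\varphi_i\Big\|^2\ge c\,\tau|w|^2\qquad\text{for all }w\in\mathbb R^{m+1}. \tag{C.1}
$$

*Proof.* Fix an even $\ell>\max\{k_0,4\alpha\}$ and put $a=N_\ell\sigma_\ell^2\gtrsim\tau$. Let $\Pi$ be the projection onto $\mathcal H_\ell$, and let $(Y_s)$ be an orthonormal basis of that space. By (4.1), the Gram matrix of the $\Pi\varphi_i$ is

$$
G_{ij}=\sigma_\ell^2\sum_sY_s(u_i)Y_s(u_j).
$$

Hence $G_{ii}=a$, while independence and orthonormality give $\mathbb E\,G_{ij}^2=a^2/N_\ell$ for $i\ne j$. Let $\mathcal E$ be the event $\sum_{i\ne j}G_{ij}^2\le a^2/4$. By Markov's inequality,

$$
\mathbb P(\mathcal E^c)\le\frac{4m(m+1)}{N_\ell}\lesssim m^{-2}.
$$

On $\mathcal E$ we have $G\succeq\frac a2I$, so the features are linearly independent. Since $\Pi f^\star=0$, the left side of (C.1) is at least $w^\top Gw\ge\frac a2|w|^2$. $\square$

### C.2 Leave-one-out bound for the residual

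**Lemma 3.** We have $\mathbb E\langle r,\Psi r\rangle\lesssim\lambda\varepsilon^2$ and $\mathbb E\,\mathcal L_{\rm TE}\lesssim\varepsilon$.

*Proof.* On $\mathcal E$, let $w\in\mathbb R^{m+1}$ be the least-squares weights for all $m+1$ features, and let $r'$ be the residual of that fit. Off $\mathcal E$, set $w=0$. The coordinates of $w$ are exchangeable, and $\|r'\|\le\|r\|$ on $\mathcal E$. Therefore (C.1) gives

$$
\mathbb E\,w_0^2=\frac{\mathbb E|w|^2}{m+1}\lesssim\frac{\mathbb E\,\mathcal L_{\rm TE}}{\tau m}.
$$

Let $Q$ be the projection onto the orthogonal complement of $\varphi_1,\dots,\varphi_m$. On $\mathcal E$, applying $Q$ to $f^\star=r'+\sum_{i=0}^mw_i\varphi_i$ gives $r=r'+w_0Q\varphi_0$. Since $r'\perp\varphi_0$,

$$
|\langle r,\varphi_0\rangle|=|w_0|\,\|Q\varphi_0\|^2\le\tau|w_0| .
$$

Off $\mathcal E$ we use $\langle r,\varphi_0\rangle^2\le\tau$. As $u_0$ is independent of $r$,

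$$
\mathbb E\langle r,\Psi r\rangle=\mathbb E\langle r,\varphi_0\rangle^2\le\tau^2\,\mathbb E\,w_0^2+\tau\,\mathbb P(\mathcal E^c)\lesssim\frac\tau m\Big(\mathbb E\,\mathcal L_{\rm TE}+\frac1m\Big). \tag{C.2}
$$

Put $X=\mathbb E\langle r,\Psi r\rangle/\lambda$. Because $f^\star$ is a unit eigenfunction of the positive semidefinite operator $\Psi$,

$$
\langle r,\Psi r\rangle\ge\lambda\langle r,f^\star\rangle^2=\lambda\mathcal L_{\rm TE}^2 .
$$

Hence $\mathbb E\,\mathcal L_{\rm TE}\le\sqrt X$, and (C.2) yields $X\lesssim\varepsilon(\sqrt X+\varepsilon)$. This forces $X\lesssim\varepsilon^2$, which proves both claims. $\square$

### C.3 Teacher and student errors

*Proof of Theorem 2.*

*Step 1: upper bounds.* The student's residual is

$$
f^\star-(I-e^{-\Psi t})f_{\rm teacher}=e^{-\lambda t}f^\star+(I-e^{-\Psi t})r. \tag{C.3}
$$

We claim that $(1-e^{-\sigma_k^2t})^2\lesssim\sigma_k^2/\lambda$, uniformly in $k$. For $k\le k_0$, either $\sigma_k=0$ or $\sigma_k^2\gtrsim\lambda$, and the claim is immediate. For $k>k_0$, formula (A.1) and $R\le1$ give $\sigma_k^2\le(\mathbb E\,R^{k_0+2})^2\lesssim\lambda/d$. Therefore

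$$
(1-e^{-\sigma_k^2t})^2\le\sigma_k^4t^2\lesssim\frac{\sigma_k^2}\lambda\cdot\frac{(\lambda t)^2}d\le\frac{\sigma_k^2}\lambda .
$$

Using $e^{-\lambda t}\le1/m\le\varepsilon$ and Lemma 3 in (C.3), we obtain

$$
\mathbb E\,\mathcal L_{\rm ST}(t)\lesssim\varepsilon^2+\lambda^{-1}\mathbb E\langle r,\Psi r\rangle\lesssim\varepsilon^2 .
$$

We also have $\mathbb E\,\mathcal L_{\rm TE}\lesssim\varepsilon$, and always $\mathcal L_{\rm TE}\le1$ and $\mathcal L_{\rm ST}(t)\le4$. Hence $\mathbb E\,\mathcal L_{\rm TE}\lesssim\eta$ and $\mathbb E\,\mathcal L_{\rm ST}(t)\lesssim\eta^2$.

*Step 2: lower bounds.* The inner product of (C.3) with $f^\star$ is $e^{-\lambda t}+(1-e^{-\lambda t})\mathcal L_{\rm TE}\ge\mathcal L_{\rm TE}$. Thus $\mathcal L_{\rm ST}(t)\ge\mathcal L_{\rm TE}^2$ for every draw of the features.

For the teacher, fix $p\in(0,1)$. The sum $S=\sum_{i=1}^m\langle f^\star,\varphi_i\rangle^2$ has mean $m\lambda$. So, with probability at least $1-p-o(1)$, both $\mathcal E$ and $S\le m\lambda/p$ hold. Write $f_{\rm teacher}=\sum_{i=1}^mv_i\varphi_i$. On this event, Cauchy–Schwarz and (C.1), applied to the vector $(0,v)$, give

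$$
(1-\mathcal L_{\rm TE})^2=\langle f^\star,f_{\rm teacher}\rangle^2\le|v|^2S\le\frac{\mathcal L_{\rm TE}}{c\,p\,\varepsilon}.
$$

Consequently $\mathcal L_{\rm TE}\ge\min\{1/2,\ cp\varepsilon/4\}\gtrsim p\eta$ on this event.

*Step 3: conclusion.* Taking $p=1/2$ gives $\mathbb E\,\mathcal L_{\rm TE}\gtrsim\eta$, and then $\mathbb E\,\mathcal L_{\rm ST}(t)\ge(\mathbb E\,\mathcal L_{\rm TE})^2\gtrsim\eta^2$. For the probability statement we may assume $\delta<1$. Take $p=\delta/4$, and apply Markov's inequality at level $\delta/4$ to each of the two bounds in Step 1. For large $d$ the total failure probability is at most $\delta$. Outside the failure event, $\mathcal L_{\rm TE}\asymp\eta$ and $\mathcal L_{\rm TE}^2\le\mathcal L_{\rm ST}(t)\lesssim\eta^2$, with constants depending on $\delta$. $\square$
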